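# Sound and complete rule extraction from neural networks: The limits of pruning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rules can be extracted from a neural network by querying it on Boolean input vectors. D'Avila Garcez, Broda and Gabbay avoid some of these queries by ordering the vectors according to the signs and relative sizes of the weights. We determine how many queries any sound and complete method needs, in the worst case, when this is all it knows about the weights.

Suppose that the $n$ inputs of a regular network are partially ordered by their weights, and let $\sigma$ be the Euclidean norm of the vector of their heights. The optimal number of queries is always of order $2^n/\sigma$. When the mean height tends to infinity, it is $(2+o(1))\sqrt{2/\pi}\,2^n/\sigma$. Under the same condition, we obtain asymptotic versions of Sperner's theorem and of Kleitman's solution of Dedekind's problem.

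For sorted weights, the optimum is $(2+o(1))\sqrt{6/\pi}\,2^n/n^{3/2}$, and the binary logarithm of the number of complete simple games is asymptotic to half of this.

Finally, we allow comparisons among any $k$ weights of a single neuron, for fixed $k\ge2$. The optimum is then of order $2^n/n^{\lfloor k/2\rfloor+1/2}$. All the bounds concern queries, not running time.

*Keywords:* Rule extraction; Pruning; Membership queries; Sperner theory; Dedekind's problem; Complete simple games

## 1. Introduction

A set of rules describes a network exactly when it is sound and complete. Such a set can be obtained by presenting all $2^n$ input vectors to the network. To use fewer queries, one must be able to deduce some answers from others.

D'Avila Garcez, Broda and Gabbay [2] give four pruning rules for this purpose. Rules 1 and 2 apply to their *regular* networks, in which, after some inputs are negated, switching an input on cannot lower the output. Rules 3 and 4 apply to single neurons, in which exchanging an active input for one of larger weight cannot lower the output. The only worst-case bound given in [2] is $2^n$. The paper also proposes stochastic search as a possible improvement.

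Here we ask how much these rules can save, whatever search is used. Rules 3 and 4 remain sound for a whole regular network, provided that the new input has at least as large a weight at *every* hidden neuron. The information available is then a partial order $P$ on the inputs. Let $a_i$ be the size of a longest chain of $P$ ending at input $i$, and put

$$\sigma=\Big(\sum_i a_i^2\Big)^{1/2},\qquad \omega=\sqrt{\frac2\pi}\,\frac{2^n}{\sigma}.$$

For every $P$, we prove that the optimal worst-case number of queries is $\Theta(\omega)$. If the mean of the $a_i$ tends to infinity, we prove the following sharper statements.

(i) The optimum is $(2+o(1))\omega$. A greedy search attains it. The lower bound holds for single neurons, and for every randomized method that never errs.

(ii) The largest antichain of input vectors has size $(1+o(1))\omega$.

(iii) There are $2^{(1+o(1))\omega}$ Boolean functions consistent with the pruning rules. Almost all of them agree, on almost all vectors, with the neuron whose weights are the $a_i$.

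We then consider new pruning rules for a single neuron, which compare signed sums of up to $k$ weights. For fixed $k\ge 2$, the optimum is $\Theta(2^n/n^{\lfloor k/2\rfloor+1/2})$. Thus rules on three weights improve on those of [2] by at most a constant factor, while rules on four weights gain a factor of order $n$.

Section 2 reviews earlier work, and Section 3 fixes the problem. Section 4 treats regular networks, and Section 5 treats longer pruning rules. Section 6 applies the results to sorted and to random weights. Section 7 concludes.

## 2. Related work

When $P$ is empty, only Rules 1 and 2 apply, and the answers are classical. Sperner's theorem gives the largest antichain. Hansel [9] found the optimal number of queries, and Kleitman [11] found the asymptotic logarithm of the number of monotone functions.

When $P$ is a chain, the ordering of [2, Definition 38] generates the poset known as $M(n)$. Stanley [20] proved, by algebraic means, that its largest antichain is a middle level. This level has size asymptotic to $\omega$ (see [21]). The monotone functions on $M(n)$ are the 2-monotonic positive functions with a given order of the variables. Apart from the two constants, they are the complete simple games up to isomorphism. Peled and Simeone [19] showed that there are $2^{\Omega(\omega)}$ of them, and Kurz and Tautenhahn [13] studied their enumeration.

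Stanley's theorem and binary search along a chain partition give $O(\omega\log n)$, both for the number of queries and for the logarithm of the number of functions. We know of no better earlier upper bound for either. The algorithms of [5,16] use polynomially many queries per minimal true or maximal false vector. For an arbitrary poset, Linial and Saks [14] showed that the two quantities agree up to a constant factor. For general $P$, we know of no earlier determination of even the order of magnitude of the largest antichain.

Gunby, He, Narayanan and Spiro [7] proved that an inclusion antichain with minimum Hamming distance $2h+1$ has size $O(2^n/n^{h+1/2})$. This strengthens an inequality of Halász [8], and it already bounds the antichains in Section 5. Combined with binary search, it gives our query bound there with an extra factor $\log n$. We remove that factor by extending their theorem to families with many forbidden pairs.

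Several of our tools are borrowed. The counting argument is that of Kleitman and Winston [12], used for antichains in [3]. Random chains are used to count comparable pairs in [6,18]. Changing a threshold function at a single point is a standard way to prove lower bounds [1].

The new ingredient is an explicit flow on the input vectors, built from the heights of $P$. It rests on a fact familiar from exclusion processes: the net current of an exchange between two sites is linear in their occupancies. We choose the rates so that the divergence is exactly the linear form with coefficients $a_i$. This choice produces the sharp constants.

## 3. Preliminaries

### 3.1. General

We write $\mathbf I=\{0,1\}^n$, identify a vector with its set of ones, and write $\bar x$ for the complement of $x$. Given a partial order on $\mathbf I$ and a set $S\subseteq\mathbf I$, let $e(S)$ be the number of unordered comparable pairs of distinct elements of $S$. An *antichain* is a set with $e(S)=0$.

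We use $\binom m{\lfloor m/2\rfloor}\le2^m/\sqrt m$, the inequalities of Chebyshev and Hoeffding, and the following results.

- **Kleitman [10].** Under inclusion, every $S\subseteq\{0,1\}^m$ satisfies $|S|\le\binom m{\lfloor m/2\rfloor}+2e(S)/m$.
- **Hansel [9].** A monotone Boolean function can be identified with $\binom n{\lfloor n/2\rfloor}+\binom n{\lfloor n/2\rfloor+1}$ queries.
- **McDiarmid [17].** Suppose that changing the $i$th of several independent variables changes $g$ by at most $c_i$. Then $\Pr[|g-\mathbb Eg|\ge u]\le2\exp(-2u^2/\sum c_i^2)$.
- **Berry–Esseen.** For uniform $z\in\{-1,1\}^n$, the distribution function of $a\cdot z/\|a\|_2$ is within $O(\max_i|a_i|/\|a\|_2)$ of the standard normal one.

### 3.2. Neural networks

We consider one output of a regular network in its positive form [2]. Hidden neuron $l$ applies an increasing function to $\sum_iW_{li}x_i$, where $W_{li}\ge0$. The output is *active* when a positive combination of the hidden activations exceeds a threshold. Using inputs $\pm1$ changes nothing, and negative output weights simply reverse the ordering below.

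A *single neuron* is a threshold function with positive weights. It is the case of one hidden neuron.

**Definition 1.** Let $P$ be a strict partial order $<_P$ on the inputs. A network *respects* $P$ if $W_{li}\le W_{lj}$ for all $l$ whenever $i<_Pj$. The ordering $\preceq$ on $\mathbf I$ is the reflexive and transitive closure of two kinds of upward move:

(1) switch one input on;

(2) switch an active input $i$ off and an inactive input $j$ on, where $i<_Pj$.

A Boolean function is *$P$-monotone* if its active vectors form an up-set of $\preceq$.

**Proposition 2** (Soundness of pruning). *A regular network that respects $P$ computes a $P$-monotone function.*

**Proof.** The two moves change the potential of hidden neuron $l$ by $W_{li}\ge0$ and by $W_{lj}-W_{li}\ge0$, respectively. □

The extraction problem is the following.

> Given $P$, and query access to an unknown $P$-monotone function, determine its set of active vectors.

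This is the information contained in a sound and complete rule set. Let $Q(P)$ be the least worst-case number of queries of a deterministic algorithm for the problem. Let $D(P)$ be the number of $P$-monotone functions, and let $\alpha(P)$ be the size of a largest antichain of $\preceq$.

Distinct antichains generate distinct up-sets, and $q$ queries distinguish at most $2^q$ functions. Hence

$$\alpha(P)\le\log_2D(P)\le Q(P).\tag{1}$$

Our upper bounds hold for all $P$-monotone functions, and our lower bounds on queries hold for single neurons. Both therefore apply to the regular networks that respect $P$.

## 4. The cost of extraction from regular networks

### 4.1. Heights

**Definition 3.** The *height* $a_j$ is the largest size of a chain of $P$ with top element $j$. Inputs of height 1 are *roots*. For every other $j$, choose a *parent* $p(j)<_Pj$ of height $a_j-1$. In the resulting forest, let $\rho_j$ be the sum of the heights of $j$ and of all its descendants. The *load* of $P$ is

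$$\lambda=\max_j\rho_j/\sigma^2,$$

where the parents are chosen to make this as small as possible.

**Example 4.** Let two hidden neurons have weights $(1,2,3,4)$ and $(1,3,2,4)$. The network respects the order with $1<_P2<_P4$ and $1<_P3<_P4$. The heights are $(1,2,2,3)$, so $\sigma^2=18$. Taking $p(4)=2$ gives $\rho=(8,5,2,3)$.

For the empty order, $\lambda=1/n$. For a chain, $\lambda=3/(2n+1)$.

**Lemma 5.** *We have $\sum_j\rho_j=\sigma^2$ and $\sqrt n\le\sigma\le n^{3/2}$. Moreover,*

$$\frac1n\le\lambda\le\frac{\sqrt n}\sigma\le\frac n{\sum_ia_i},\qquad \max_ia_i\le\sqrt{2\lambda}\,\sigma,\qquad \frac{2^n}{\sqrt n}\le\frac{2\omega}\lambda.$$

**Proof.** Input $i$ contributes $a_i$ to exactly $a_i$ of the numbers $\rho_j$. This gives their sum, and also $\lambda\ge1/n$. The bounds on $\sigma$ follow from $1\le a_i\le n$.

By Cauchy–Schwarz, $\rho_j\le\sum_i a_i\le\sqrt n\,\sigma$. This gives the upper bounds on $\lambda$, and hence the last inequality. Finally, the root below an input of height $H$ has $\rho\ge1+\dots+H\ge H^2/2$. □

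In particular, $\lambda\to0$ whenever the mean height tends to infinity.

### 4.2. The lower bound

The lower bound places no restriction on how an algorithm reasons. It may, for example, exploit the linearity of the neuron.

**Proposition 6.** *Let $b$ be a vector of positive integers, let $t$ be an integer, and let $f$ be active when $b\cdot x\ge t+1$. Put $Y=\{y: b\cdot y\in\{t,t+1\}\}$. Suppose that an algorithm identifies, with error probability at most $\beta$, each neuron whose weights are within $1/(4n)$ of those of $b$. Then its expected number of queries on $f$ is at least $(1-2\beta)|Y|$.*

**Proof.** Fix $y\in Y$ and put $\delta=1/(4n)$. The Hamming distance $\mathit{dist}(x,y)$ is an affine function of $x$ with coefficients $\pm1$. Define a neuron $f_y$ by the condition

$$b\cdot x-\delta\,\mathit{dist}(x,y)\ge t\quad\text{if }b\cdot y=t,$$

$$b\cdot x+\delta\,\mathit{dist}(x,y)>t+1\quad\text{if }b\cdot y=t+1.$$

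Its weights are $b_i\pm\delta$, and it differs from $f$ only at $y$.

Run the algorithm on $f$ and on $f_y$ with the same random bits. If the first run does not query $y$, the outputs coincide and one of them is wrong. So $y$ is queried with probability at least $1-2\beta$. Now sum over $Y$. □

We shall take $b=a$. All the neurons $f_y$ then respect $P$, since $i<_Pj$ implies $a_j\ge a_i+1$. For the same reason, each *level* $L_t=\{x:a\cdot x=t\}$ is an antichain.

**Remark 1.** The bound survives if the algorithm is told that $P$ contains *all* the comparisons valid for the network. For each $i$, add a hidden neuron with weight 2 on $\{j:j\ge_Pi\}$ and weight 1 elsewhere. Give it an output weight too small to change the function.

### 4.3. A flow on the input vectors

Up to Theorem 17, we assume that $\lambda\le\lambda_0$, where $\lambda_0$ is a sufficiently small absolute constant. We put

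$$\varepsilon=14\sqrt{\lambda\ln(1/\lambda)},\qquad\Delta=\frac1{64\lambda}.$$

Implied constants in this section are absolute. Since $n\ge1/\lambda$, the number $\lambda\omega/\ln n$ is large, and it absorbs rounding errors. We write $z=2x-\mathbf 1$ for the bipolar form of $x$.

**Definition 7.** Every move that switches on a root $j$ carries flow $\rho_j$. Every move that exchanges $p(j)$ for $j$ carries flow $2\rho_j$. Other moves carry no flow.

Each move with positive flow goes up exactly one level. The total flows leaving and entering $x$ are

$$\mathit{out}(x)=\sum_{j\text{ root}}\rho_j(1-x_j)+\sum_{j\text{ not root}}2\rho_j\,x_{p(j)}(1-x_j),\qquad \mathit{in}(x)=\mathit{out}(\bar x).$$

Both are at most $2\sigma^2$, and both have mean $\sigma^2/2$. Switching on $x_i$ lowers its own term in $\mathit{out}$ by at most $2\rho_i$. It raises the terms of its children by at most $2\rho_i$ in total. So it changes $\mathit{out}$ by at most $2\rho_i$.

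**Lemma 8.** *For every $x$, we have $\mathit{out}(x)-\mathit{in}(x)=-a\cdot z$. The total supply $\Phi=\sum_x\max(0,-a\cdot z)$ satisfies $2\Phi/\sigma^2=(1+O(\varepsilon))\omega$.*

**Proof.** A root $j$ contributes $-\rho_jz_j$ to the difference. Any other $j$ contributes

$$2\rho_j(x_{p(j)}-x_j)=\rho_j(z_{p(j)}-z_j).$$

The coefficient of $z_i$ is therefore $-\rho_i+\sum_{p(j)=i}\rho_j=-a_i$.

By symmetry, $2\Phi=2^n\,\mathbb E|a\cdot z|$. By Lemma 5, the Berry–Esseen error for $a\cdot z/\sigma$ is $O(\sqrt\lambda)$. Integrate the tail probabilities up to $\sqrt{2\ln(1/\lambda)}$, and use Hoeffding's inequality beyond that point. This gives $\mathbb E|a\cdot z|=(\sqrt{2/\pi}+O(\varepsilon))\sigma$. □

Most vectors carry flow close to $\sigma^2/2$, and a unit of flow meets an antichain at most once. This suggests the bound $2\Phi/\sigma^2$ on antichains. We first dispose of the exceptional vectors. Let

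$$T=\{x:\ |\mathit{out}(x)-\sigma^2/2|\le\varepsilon\sigma^2/2\}.$$

**Lemma 9.** *Every $S\subseteq\mathbf I\setminus T$ satisfies $|S|\le O(\lambda\omega)+e(S)/\Delta$.*

**Proof.** Let $J$ consist of the $m=\lceil n/2\rceil$ inputs with the smallest $\rho_j$. Then $\rho_j\le2\sigma^2/n$ for $j\in J$. Split $\mathbf I$ into subcubes by fixing the inputs outside $J$. Call a subcube *bad* if the mean of $\mathit{out}$ on it differs from $\sigma^2/2$ by more than $\varepsilon\sigma^2/4$.

We have $\sum_i(2\rho_i)^2\le4\lambda\sigma^4$. By McDiarmid's inequality, the fraction of bad subcubes is at most $2\exp(-\varepsilon^2/(32\lambda))\le2\lambda^6$. Apply Kleitman's theorem in each of them, noting that $2/m\le4\lambda\le1/\Delta$. Together they contain at most

$$2\lambda^6\,\frac{2^n}{\sqrt m}+\frac{e(S)}\Delta=O(\lambda\omega)+\frac{e(S)}\Delta$$

elements of $S$.

In any other subcube, the value of $\mathit{out}$ at a vector outside $T$ differs from its mean on the subcube by more than $\varepsilon\sigma^2/4$. Here $\sum_{i\in J}(2\rho_i)^2\le8\sigma^4/n$. So the fraction of such vectors is at most

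$$2\exp(-\varepsilon^2n/64)\le2\exp(-3n\lambda\ln(1/\lambda))\le2n^{-3}.$$

The last step uses $\lambda\ge1/n$ and the monotonicity of $\lambda\ln(1/\lambda)$ on $(0,1/e)$. Finally, $2^n/n^3=O(\lambda\omega)$ by Lemma 5. □

Next we decompose the flow into paths. Put $M(x)=\max(\mathit{in}(x),\mathit{out}(x))$. Start a mass $\max(0,-a\cdot z)$ of paths at each $x$. A path at $x$ takes a move carrying flow $\varphi$ with probability $\varphi/M(x)$, and stops with the remaining probability.

The total mass of paths is $\Phi$. By induction on the level, the mass passing through $x$ is $M(x)$.

**Lemma 10.** *A path at $x$ later visits a given $y\in T$, $y\ne x$, with probability at most $8\lambda$. Consequently, for $S\subseteq T$, the mass $\Phi_S$ of the paths that meet $S$ satisfies*

$$\Phi_S\ge(1-\varepsilon)\frac{\sigma^2}2|S|-16\lambda\sigma^2e(S).\tag{2}$$

**Proof.** Let $y'$ send flow to $y$. The two vectors differ in at most two inputs, so

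$$M(y')\ge\mathit{out}(y)-4\lambda\sigma^2\ge\sigma^2/4.$$

The move from $y'$ to $y$ carries at most $2\lambda\sigma^2$, so its probability is at most $8\lambda$. All such $y'$ lie in one level, and a path visits at most one of them. This proves the first claim.

It follows that two comparable elements of $S$ share a mass of at most $2\sigma^2\cdot8\lambda$. Incomparable elements share none. A path that contains $m\ge1$ elements of $S$ satisfies $1\ge m-\binom m2$. Summing this over the paths that meet $S$ gives (2). □

**Definition 11.** An ordering on $\mathbf I$ is *$(B,\Gamma)$-dense* if $|S|\le B+e(S)/\Gamma$ for every $S\subseteq\mathbf I$.

**Proposition 12.** *The ordering $\preceq$ is $(B,\Delta)$-dense for some $B$ with $\omega\le B\le(1+O(\varepsilon))\omega$. For $t=\lfloor\sum_ia_i/2\rfloor$, each of $|L_t|$, $|L_{t+1}|$ and $\alpha(P)$ equals $(1+O(\varepsilon))\omega$.*

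**Proof.** Since $\Phi_{S\cap T}\le\Phi$, inequality (2) gives

$$|S\cap T|\le\frac{2\Phi}{(1-\varepsilon)\sigma^2}+\frac{e(S\cap T)}\Delta.$$

Add Lemma 9 for $S\setminus T$, and use Lemma 8. This proves density, and hence $\alpha(P)\le B$.

The vectors with $a\cdot z\le0$ are those in levels up to $t$. Summing $\mathit{out}-\mathit{in}$ over them gives

$$\Phi=\sum_{x\in L_t}\mathit{out}(x)=\sum_{y\in L_{t+1}}\mathit{out}(\bar y).$$

The antichain $L_t$ has $O(\lambda\omega)$ elements outside $T$, by Lemma 9. Therefore

$$\Phi\le(1+\varepsilon)\frac{\sigma^2}2|L_t|+O(\lambda\omega\sigma^2),$$

and so $|L_t|\ge(1-O(\varepsilon))\omega$. The complements of the elements of $L_{t+1}$ also form a level, so the same argument applies to $L_{t+1}$. □

### 4.4. The algorithm

The search always chooses a vector for which either answer prunes many others.

**Balanced extraction algorithm**

(1) Let the set $R$ of undecided vectors be $\mathbf I$.

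(2) While $R$ is not empty:

- (a) choose $x\in R$ to maximize the smaller of $|\{y\in R:y\prec x\}|$ and $|\{y\in R:y\succ x\}|$;
- (b) query $x$;
- (c) if $x$ is active, mark all $y\succeq x$ active, and otherwise mark all $y\preceq x$ inactive;
- (d) remove the marked vectors from $R$.

(3) For each inclusion-minimal active vector, output the rule whose premises are its active inputs.

The output is sound and complete by Proposition 2. To count the queries, define

$$d(s)=\min\{e(S)/|S|:\ |S|\ge s\}\qquad(0<s\le2^n).$$

Call a sequence $s_0,s_1,\dots$ in $(0,2^n]$ *shrinking* if $s_{m+1}\le s_m-d(s_m)/2$ for all $m$.

**Lemma 13.** *Consider any partial order on $\mathbf I$.*

*(a) A query made when $|R|=2s$ removes more than $d(s)$ vectors. Thus the successive values of $|R|/2$ form a shrinking sequence.*

*(b) If the ordering is $(B,\Gamma)$-dense, then $d(s)\ge\Gamma(1-B/s)$. Moreover, for $N\ge2B$, a shrinking sequence has at most $1+(8B/\Gamma)\ln(N/(2B))$ terms in $(2B,N]$.*

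**Proof.** (a) Let $S$ consist of the vectors of $R$ that have fewer than $d(s)$ vectors of $R$ below them. If $S$ is not empty, then $e(S)<d(s)|S|$. Hence $|S|<s$. The same holds with "above" in place of "below". So some vector of $R$ belongs to neither set.

(b) The first claim is immediate from Definition 11. Now let $|S|\ge2B$, and keep each element of $S$ independently with probability $\theta=2B/|S|$. Taking expectations in Definition 11 gives $2B\le B+\theta^2e(S)/\Gamma$. Thus $d(s)\ge\Gamma s/(4B)$ for $s\ge2B$. In this range, each step multiplies $s_m$ by at most $\exp(-\Gamma/(8B))$. □

From now on, $B$ is as in Proposition 12, and $N=\lambda^{-5}\omega$.

**Lemma 14.** *For the ordering $\preceq$, a shrinking sequence has $O(\lambda\omega/\ln n)$ terms above $N$, and $O(\lambda\omega\ln(1/\lambda))$ terms in $(2B,N]$.*

**Proof.** The second claim follows from Proposition 12 and Lemma 13(b).

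For the first, we may assume $N<2^n$. Then $\lambda^{-5}<2\sigma\le2n^{3/2}$, so $\lambda^2n\ge n^{0.4}/2$. Let $B_0=\binom n{\lfloor n/2\rfloor}$. By Lemma 5, $B_0\le2\omega/\lambda\le N/2$. Since $\preceq$ contains inclusion, Kleitman's theorem shows that it is $(B_0,n/2)$-dense. By Lemma 13(b), the number of terms above $N$ is

$$O\Big(\frac{B_0\ln n}n\Big)=O\Big(\frac{\omega\ln n}{\lambda n}\Big)=O\Big(\frac{\lambda\omega}{\ln n}\Big).\qquad\square$$

**Theorem 15** (Optimal extraction). *If $\lambda\le\lambda_0$, then*

$$Q(P)=\Big(2+O\big(\sqrt{\lambda\ln(1/\lambda)}\big)\Big)\sqrt{\frac2\pi}\,\frac{2^n}\sigma.$$

*The balanced algorithm attains this bound. The lower bound also holds for the worst-case expected number of queries of any randomized algorithm that never errs on single neurons respecting $P$.*

**Proof.** The lower bound follows from Propositions 6 and 12, with $b=a$ and $\beta=0$.

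For the upper bound, divide the run into three stages.

- While $|R|>4B$, Lemmas 13(a) and 14 allow $O(\lambda\omega\ln(1/\lambda))$ queries.
- While $2(1+\varepsilon)B<|R|\le4B$, each query removes at least $\varepsilon\Delta/2$ vectors, by Lemma 13. This stage takes $O(\lambda\omega/\varepsilon)$ queries.
- At most $2(1+\varepsilon)B$ queries remain.

The total is $(2+O(\varepsilon))\omega$. □

### 4.5. Counting the consistent functions

**Theorem 16.** *If $\lambda\le\lambda_0$, then $\log_2D(P)=(1+O(\varepsilon))\omega$. All but a fraction $2^{-\varepsilon\omega}$ of the $P$-monotone functions differ from the neuron $a\cdot z>0$ on only $O(\sqrt\varepsilon\,2^n)$ vectors.*

**Proof.** The lower bound on $D(P)$ follows from (1) and Proposition 12.

For the upper bound, let $U$ be an up-set and let $A$ be its antichain of minimal elements. Start with $R=\mathbf I$ and $F=\emptyset$. Repeat the following steps.

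1. Take the vector $x\in R$ that is comparable with the most other vectors of $R$, breaking ties by a fixed rule. Stop if $R$ is empty or if this number is below $\varepsilon\Delta$.
2. If $x\notin A$, remove $x$ from $R$.
3. If $x\in A$, add $x$ to $F$, and remove from $R$ both $x$ and all the vectors comparable with it.

Throughout, $F\subseteq A\subseteq F\cup R$. The run can be reconstructed from $F$. At the end, $e(R)\le\varepsilon\Delta|R|/2$, so $|R|\le(1+\varepsilon)B$ by density.

The sizes of $R$ just before the additions to $F$ form a shrinking sequence. We use the fact that a set of size $m$ has at most $(em/q)^q$ subsets of size at most $q$, for $1\le q\le m$.

By Lemma 14, there are $O(\lambda\omega/\ln n)$ additions while $|R|>N$. Since $2^n/(\lambda\omega)=n^{O(1)}$, they can be chosen in $2^{O(\lambda\omega)}$ ways. They determine the first set $R$ of size at most $N$, and this set contains all the later additions.

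Each addition removes at least $\varepsilon\Delta$ vectors. So the number of later additions is at most

$$O(\lambda\omega\ln(1/\lambda))+\frac{2B}{\varepsilon\Delta}=O(\lambda\omega/\varepsilon).$$

They can be chosen in $2^{O(\lambda\omega\ln(1/\lambda)/\varepsilon)}=2^{O(\varepsilon\omega)}$ ways. Thus there are $2^{O(\varepsilon\omega)}$ possible sets $F$, and each leaves at most $2^{|R|}$ choices for $A$. This proves the first claim.

The same count gives more. For a large enough constant $C$, all but a fraction $2^{-\varepsilon\omega-1}$ of the up-sets end with $|R|\ge(1-C\varepsilon)\omega$. Fix such an up-set $U$. We have $\lambda e(R)=O(\varepsilon\omega)$, so Lemma 9 gives $|R\setminus T|=O(\varepsilon\omega)$. By (2) and Lemma 8, the paths that miss $R\cap T$ have mass $O(\varepsilon\Phi)$.

Let $x\in U\setminus R$. It lies on or above some element of $F\cup R$, so fewer than $\varepsilon\Delta$ elements of $R$ lie above it. By Lemma 10, a path started at $x$ meets $R\cap T$ with probability at most $8\lambda\varepsilon\Delta<1/2$. Hence

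$$\sum_{x\in U\setminus R}\max(0,-a\cdot z)=O(\varepsilon\Phi)=O(\varepsilon\sigma2^n).$$

So $U\setminus R$ contains $O(\sqrt\varepsilon\,2^n)$ vectors with $a\cdot z\le-\sqrt\varepsilon\,\sigma$. By Berry–Esseen, there are $O(\sqrt\varepsilon\,2^n)$ vectors with $-\sqrt\varepsilon\,\sigma<a\cdot z\le0$. Also $|R|=O(2^n/\sqrt n)=O(\sqrt\varepsilon\,2^n)$. Therefore $U$ contains $O(\sqrt\varepsilon\,2^n)$ vectors with $a\cdot z\le0$.

Complementation reverses $\preceq$, so $U\mapsto\{x:\bar x\notin U\}$ is a bijection on up-sets. Applying the same bound to the image of $U$ controls the vectors outside $U$ with $a\cdot z>0$. □

Without any assumption on the load, the order of magnitude is unchanged.

**Theorem 17.** *For every partial order $P$, each of $\alpha(P)$, $\log_2D(P)$ and $Q(P)$ is $\Theta(2^n/\sigma)$, with absolute constants. The lower bound on queries holds for single neurons respecting $P$.*

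**Proof.** By Chebyshev's inequality, at least three quarters of the vectors have $|a\cdot z|<2\sigma$. They occupy at most $3\sigma$ levels, so some level has at least $2^n/(4\sigma)$ elements. Inequality (1) and Proposition 6 now give the lower bounds.

If $\lambda\le\lambda_0$, the upper bounds follow from Theorem 15 and (1). Otherwise $\sigma\le\sqrt n/\lambda_0$ by Lemma 5, and Hansel's theorem gives $Q(P)\le2^{n+1}/\sqrt n=O(2^n/\sigma)$. □

## 5. Longer pruning rules for single neurons

Rules 3 and 4 compare two weights. A natural next step is to compare $b_i+b_j$ with $b_l$, or with $b_l+b_m$.

**Definition 18.** Consider a single neuron with unknown positive weights $b$ and an unknown threshold. Its *comparisons of length $k$* are the signs of $b\cdot v$ for all $v\in\{-1,0,1\}^n$ with at most $k$ nonzero entries. Let $Q_k(n)$ be the least worst-case number of queries needed to identify its active vectors, given these comparisons.

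In this section $k\ge2$ is fixed, $h=\lfloor k/2\rfloor$, and $n$ is large. Implied constants may depend on $k$.

Call two distinct vectors *partners* if one contains the other or if their distance is at most $2h$. For a family with no partners, the next lemma is the theorem of [7].

**Lemma 19.** *If $S\subseteq\mathbf I$ contains at most $\sqrt n\,|S|$ pairs of partners, then $|S|=O(2^n/n^{h+1/2})$.*

**Proof.** Discard the vectors with more than $4\sqrt n$ partners in $S$. They form at most half of $S$. Discard also those whose size differs from $n/2$ by more than $n^{2/3}$. They number at most $2^{n+1}\exp(-2n^{1/3})$. It suffices to bound the remaining set $S'$.

Let $U$ be the up-set generated by $S'$ under inclusion. Call an edge of the cube a *boundary edge* if exactly one of its ends is in $U$. The number of boundary edges is

$$\sum_{x\in U}(2|x|-n)\le2^{n-1}\sqrt n.$$

For $x\in S'$, let $Z_x$ be the union of the symmetric differences $x\oplus x'$ over all $x'\in S'$ within distance $2h$ of $x$. Then $|Z_x|\le8h\sqrt n$. We count the triples $(x,c,y)$ such that

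- $x\in S'$;
- $x\oplus c$ has size $2h-1$ and is disjoint from $Z_x$;
- $\{c,y\}$ is a boundary edge.

Fix $x$. Draw distinct $i_1,\dots,i_{2h}\in x$ and distinct $j_1,\dots,j_{2h}\notin x$ uniformly at random. Start from $y_0=x\setminus\{i_1,\dots,i_{2h}\}$ and add $i_1,j_1,i_2,j_2,\dots$ in turn. This gives a path

$$y_0\subset c_1\subset y_1\subset\dots\subset c_{2h}\subset y_{2h}.$$

Each $y_s$ is at distance $2h$ from $x$, and each $c_s$ is at distance $2h-1$. The last vector contains $x$, so it is in $U$.

If $y_0\in U$, then $i_1,i_2\in x\setminus x'$ for some partner $x'\subset x$ in $S'$. Since $|x\setminus x'|\le2n^{2/3}$, this has probability $O(\sqrt n\cdot n^{-2/3})=o(1)$. The probability that some drawn input lies in $Z_x$ is also $o(1)$. So, with probability $1-o(1)$, the path supplies a triple. A given triple arises with probability $O(n^{-2h})$, because all $2h$ elements of $x\oplus y$ must be drawn. Hence each $x$ belongs to $\Omega(n^{2h})$ triples.

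Now fix $c$. Suppose that distinct $x,x'$ both occur with $c$, and that $x\oplus c$ and $x'\oplus c$ share at least $h-1$ elements. Then $\mathit{dist}(x,x')\le2h$, so $x\oplus x'\subseteq Z_x$. But $x\oplus c$ and $x'\oplus c$ are distinct sets of equal size, so $x\oplus x'$ meets $x\oplus c$. This is a contradiction. Hence at most $\binom n{h-1}$ vectors $x$ occur with $c$.

Comparing the two counts gives $|S'|\,n^{2h}=O(n^{h-1}2^n\sqrt n)$. □

**Theorem 20.** *For every fixed $k\ge2$,*

$$Q_k(n)=\Theta\big(2^n/n^{\lfloor k/2\rfloor+1/2}\big).$$

*The lower bound also holds for randomized algorithms with error probability at most $1/3$.*

**Proof.** *Upper bound.* Sort $\mathbf I$ by $b\cdot x$, breaking ties by the binary value of $x$. The given comparisons determine the order of any two vectors within distance $2h$. Run the balanced algorithm on the partial order generated by these pairs. The active vectors form an up-set of this order, and any two partners are comparable in it.

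By Lemma 19, the order is $(B',\sqrt n)$-dense for some $B'=\Theta(2^n/n^{h+1/2})$. By Lemma 13, the algorithm makes at most $4B'+O(B'\ln n/\sqrt n)$ queries.

*Lower bound.* We use the standard power-sum construction. Take a prime $p$ with $n<p\le2n$, and put

$$u_i=\sum_{l=1}^h(i^l\bmod p)\,(hp)^{l-1},\qquad b_i=(2h+1)(hp)^h+u_i.$$

We claim that $b\cdot v\ne0$ for every nonzero $v\in\{-1,0,1\}^n$ with at most $2h+1$ nonzero entries.

Suppose otherwise. Since $u_i<(hp)^h$, the positive and negative entries of $v$ must be equally many, and so there are at most $h$ of each. A sum of at most $h$ of the $u_i$ has no carries in base $hp$. The two sets of indices therefore have the same first $h$ power sums modulo $p$. By Newton's identities they are equal, which is impossible because they are disjoint and nonempty.

Thus $|b\cdot v|\ge1$ for all these $v$. Changing each weight by at most $1/(4n)$ then changes no comparison of length $k$. We have $\|b\|_2=O(n^{h+1/2})$. By Chebyshev's inequality, some value of $b\cdot x$ is taken by $\Omega(2^n/n^{h+1/2})$ vectors. Proposition 6 completes the proof. □

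## 6. Applications

### 6.1. Sorted weights

For the Basic Neural Structures of [2] with Boolean inputs, $P$ is a chain. Then $\sigma^2=n(n+1)(2n+1)/6$ and $\lambda=3/(2n+1)$. Theorems 15 and 16 give the following.

**Corollary 21.** *Given only the order of the weights of a single neuron, the optimal worst-case number of queries for sound and complete extraction is*

$$\Big(2+O\big(\sqrt{\ln n/n}\big)\Big)\sqrt{\frac6\pi}\,\frac{2^n}{n^{3/2}}.$$

*The same holds for 2-monotonic positive functions with a given order of the variables. The binary logarithm of the number of complete simple games on $n$ players, up to isomorphism, is*

$$\Big(1+O\big(\sqrt{\ln n/n}\big)\Big)\sqrt{\frac6\pi}\,\frac{2^n}{n^{3/2}}.$$

*With the players listed by increasing strength, almost all of these games agree with the weighted majority game with weights $1,\dots,n$ on a fraction $1-o(1)$ of the coalitions.*

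### 6.2. Random weights

The next result shows how the value of Rules 3 and 4 decays as hidden neurons are added. Bollobás and Winkler [4] proved that the size of a longest chain among $m$ uniform points of $[0,1]^r$, divided by $m^{1/r}$, tends in probability to a constant $c_r>0$. Here $c_1=1$ and $c_2=2$ [15,22].

**Corollary 22.** *Fix $r$. Let the input weights of $r$ hidden neurons be independent samples from a continuous distribution on the positive reals. Put $i<_Pj$ when $W_{li}<W_{lj}$ for all $l$. Then, with probability tending to 1,*

$$Q(P)=(2+o(1))\sqrt{\frac2\pi}\,\frac{(1+2/r)^{r/2}}{c_r}\,\frac{2^n}{n^{1/2+1/r}}.$$

*For $r=2$, this is $(2+o(1))\sqrt{2/\pi}\,2^n/n$.*

**Proof.** We may take the weights to be uniform on $[0,1]$. Let $v_i=\prod_lW_{li}$. Given the weights of input $i$, the inputs below it are uniform points in a box, and their number is binomial with parameters $n-1$ and $v_i$. Hence $a_i/n^{1/r}-c_rv_i^{1/r}\to0$ in probability.

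With probability tending to 1, no height exceeds $(c_r+1)n^{1/r}$. Truncate the heights there. Bounded convergence and the law of large numbers give, in probability,

$$\frac{\sigma^2}{n^{1+2/r}}\to c_r^2\,\mathbb E\,v_1^{2/r}=c_r^2\Big(\frac r{r+2}\Big)^r.$$

So $\lambda\le\sqrt n/\sigma\to0$, and Theorem 15 applies. □

Here $Q(P)$ is the worst case over the networks that respect $P$. The particular network that was drawn may need fewer queries.

### 6.3. Discussion

The sharp constants do need a hypothesis on $P$.

**Example 23.** Let $1<_P2<_Pj$ for all $j\ge3$, with no comparisons among the inputs $j\ge3$. The heights are $(1,2,3,\dots,3)$, so $\sigma\sim3\sqrt n$ and $\lambda\to1/3$. The level $L_{3m}$ has

$$\binom{n-2}m+\binom{n-2}{m-1}=\binom{n-1}m$$

elements. For $m=\lfloor n/2\rfloor$, this is $(3/2+o(1))\omega$. The level $L_{3m+1}$ has $(3/4+o(1))\omega$ elements. So $\alpha(P)\ge(3/2-o(1))\omega$ and, by Proposition 6, $Q(P)\ge(9/4-o(1))\omega$.

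Two further limits of the results should be noted. First, the balanced algorithm stores the undecided vectors, and its direct implementation takes time polynomial in $2^n$. Second, the lower bounds concern complete extraction from queries and comparisons. They do not apply to methods that compute with the exact weights, or that stop at an approximate rule set.

## 7. Conclusion

The worst-case value of the pruning rules of [2] is governed by one number, the norm $\sigma$ of the heights of the inputs. They reduce the number of queries from $2^n$ to order $2^n/\sigma$, and no method with the same information does better. When the load tends to zero, a greedy search is optimal up to a factor $1+o(1)$, even against stochastic searches that never err. For a single neuron, comparisons of any fixed length save only a polynomial factor.

Three questions remain open. We have not determined the leading constant of $Q_k(n)$ for $k\ge3$, nor that of $Q(P)$ when the load stays bounded away from zero. We also do not know whether, for a chain and large $n$, $Q(P)$ is exactly $|L_t|+|L_{t+1}|$, as it is for the empty order.

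## References

[1] M. Anthony, G. Brightwell, J. Shawe-Taylor, On specifying Boolean functions by labelled examples, Discrete Appl. Math. 61 (1995) 1–25.

[2] A.S. d'Avila Garcez, K. Broda, D.M. Gabbay, Symbolic knowledge extraction from trained neural networks: A sound approach, Artificial Intelligence 125 (2001) 155–207.

[3] J. Balogh, A. Treglown, A.Z. Wagner, Applications of graph containers in the Boolean lattice, Random Structures Algorithms 49 (2016) 845–872.

[4] B. Bollobás, P. Winkler, The longest chain among random points in Euclidean space, Proc. Amer. Math. Soc. 103 (1988) 347–353.

[5] E. Boros, P.L. Hammer, T. Ibaraki, K. Kawakami, Polynomial-time recognition of 2-monotonic positive Boolean functions given by an oracle, SIAM J. Comput. 26 (1997) 93–109.

[6] V. Falgas-Ravry, E. Räty, I. Tomon, Dedekind's problem in the hypergrid, arXiv preprint, 2023.

[7] B. Gunby, X. He, B. Narayanan, S. Spiro, Antichain codes, Bull. London Math. Soc. 55 (2023).

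[8] G. Halász, Estimates for the concentration function of combinatorial number theory and probability, Period. Math. Hungar. 8 (1977) 197–211.

[9] G. Hansel, Sur le nombre des fonctions booléennes monotones de n variables, C. R. Acad. Sci. Paris 262 (1966) 1088–1090.

[10] D. Kleitman, A conjecture of Erdős–Katona on commensurable pairs among subsets of an n-set, in: Theory of Graphs (Tihany, 1966), Academic Press, New York, 1968, pp. 215–218.

[11] D. Kleitman, On Dedekind's problem: The number of monotone Boolean functions, Proc. Amer. Math. Soc. 21 (1969) 677–682.

[12] D.J. Kleitman, K.J. Winston, On the number of graphs without 4-cycles, Discrete Math. 41 (1982) 167–172.

[13] S. Kurz, N. Tautenhahn, On Dedekind's problem for complete simple games, Internat. J. Game Theory 42 (2013) 411–437.

[14] N. Linial, M. Saks, Every poset has a central element, J. Combin. Theory Ser. A 40 (1985) 195–210.

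[15] B.F. Logan, L.A. Shepp, A variational problem for random Young tableaux, Adv. Math. 26 (1977) 206–222.

[16] K. Makino, T. Ibaraki, A fast and simple algorithm for identifying 2-monotonic positive Boolean functions, J. Algorithms 26 (1998) 291–305.

[17] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, Cambridge, 1989, pp. 148–188.

[18] J.A. Noel, A. Scott, B. Sudakov, Supersaturation in posets and applications involving the container method, J. Combin. Theory Ser. A 154 (2018) 247–284.

[19] U.N. Peled, B. Simeone, Polynomial-time algorithms for regular set-covering and threshold synthesis, Discrete Appl. Math. 12 (1985) 57–69.

[20] R.P. Stanley, Weyl groups, the hard Lefschetz theorem, and the Sperner property, SIAM J. Algebraic Discrete Methods 1 (1980) 168–184.

[21] B.D. Sullivan, On a conjecture of Andrica and Tomescu, J. Integer Sequences 16 (2013).

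[22] A.M. Vershik, S.V. Kerov, Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tableaux, Soviet Math. Dokl. 18 (1977) 527–531.
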